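# Two Moments Suffice: The Error of a Gaussian Dynamics Model Need Not Compound

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning (RL) commonly represents each transition by a Gaussian. More data can correct its mean and covariance, but never its shape. MOPO subtracts the predicted standard deviation from every reward, which pays for this error at every step. We ask how much return an unknown shape really costs. Let $H$ be the effective horizon, $\sigma$ the noise level and $L$ the Lipschitz scale of the values. For slowly varying models with well-conditioned covariances and light-tailed noise, we show that the minimax regret is $L\sigma$ up to a power of $\log H$. This holds even if the shape changes arbitrarily with the state and action. In contrast, MOPO can have regret $\Omega(L\sigma H)$ for every penalty coefficient. Our guarantee has the form of MOPO's oracle inequality, with the sum of the standard deviations over each horizon replaced by their maximum.

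## 1 Introduction

Neural networks that output a mean and a covariance are a standard dynamics model in continuous control [2, 3]. MOPO, introduced by Yu et al. [1], uses such a model offline and penalizes the reward by an estimate of its error. The implemented penalty is the norm of the predicted standard deviation, which Yu et al. present as a heuristic.

This penalty does not vanish with unlimited data, but neither does the model's error. Gaussian maximum likelihood targets only two conditional moments, while the real noise may be skewed, multimodal or discrete. Once the moments are right, the standard deviation is a valid bound on the remaining error (Lemma 4.1). This leads to our question: *if the mean and covariance of every transition are known, how much return must be lost by not knowing the rest?*

The central limit theorem suggests that shape errors should partly cancel. However, actions react to the noise, and optimal values have kinks. The shape can also differ between neighboring states, so it can be unfavorable wherever the agent happens to be.

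Our main contribution is to show that the errors nevertheless cancel almost completely, provided that one plans appropriately. A stationary policy computed from the two moments competes with every policy $\pi$. Up to logarithms, it pays only for the *noisiest single step* that $\pi$ takes in each horizon (Theorem 4.5). No lower bound on the noise level is needed. We also show that the resulting minimax rate is tight up to logarithms, and that no tuning of MOPO attains it.

## 2 Related Work

**Model-based offline RL.** Lu et al. [4] compare MOPO's penalty with alternatives empirically. Guarantees for general model classes, such as those of Uehara and Sun [5], assume that the class contains the true dynamics. For a misspecified class, the telescoping argument of [1] adds up the one-step errors and so loses a factor $H$.

**Matching two moments.** Matching local moments is the basis of Markov chain approximation [6]. Braverman et al. [7] and Zhang and Gurvich [8] use it to compare MDPs, with errors governed by the smoothness of an associated differential equation.

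For Lipschitz data, a convergence rate $n^{-\alpha}$ over $n$ steps corresponds to a loss $L\sigma H^{1/2-\alpha}$ here. Krylov [9] obtains $\alpha=1/6$ for Peng's controlled central limit theorem, and $\alpha=1/4$ when third moments vanish. Jakobsen et al. [10] obtain $1/4$ for higher-order approximations of controlled diffusions. Song [11] recently reached the rate $(1+\log n)/\sqrt n$ in Peng's theorem, which is the closest result to ours. It concerns scalar sums with a terminal payoff and a state-independent set of laws. Fang et al. [12] obtain a similar rate for uniformly elliptic martingales without control.

In the control results [9–11], the shape is either fixed or chosen by the maximizer. An unknown shape instead produces a max–min equation, and averages of its supersolutions need not be supersolutions. The theory of general monotone schemes [13] allows nonconvex equations, but its rates leave a power of $H$. To our knowledge, no subpolynomial bound was known for this problem.

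**Methods we borrow.** Our planner is robust dynamic programming [14, 15] over a moment ambiguity set [16]; the contribution is its guarantee. The proof starts from Krylov's idea of averaging a Bellman inequality over nearby states [9]. We make the averaging measure random and adaptive, in the spirit of Markov intertwining [17]. We control it by moving least squares [18] and Lindeberg replacement.

## 3 Preliminaries

The true MDP $M$ has state space $\mathbb R^d$, a compact metric action space, dynamics $T$, reward $r$ and discount $\gamma$. We assume $H=1/(1-\gamma)\ge4$. The agent may also be allowed to stop and collect a payoff $g(s)$. Our upper bound holds with or without this option. Policies may be randomized and history-dependent, and $\eta_M(\pi)$ is the expected discounted return.

The model outputs a mean $\mu(s,a)=s+b(s,a)$ and a positive semidefinite standard deviation matrix $S(s,a)$. Its dynamics are $\widehat T=\mathcal N(\mu,S^2)$. We write $\sigma(s,a)=\|S(s,a)\|_F$. MOPO maximizes the return under $\widehat T$ after subtracting a multiple of $\sigma$ from $r$.

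Fix $K\ge4\sqrt d$. A *shape* is the law of a random vector $\zeta$ with
$$\mathbb E\zeta=0,\qquad \mathbb E\zeta\zeta^\top=I,\qquad \mathbb Ee^{|\zeta|/K}\le2.$$
The standard Gaussian is a shape. Let $\mathcal P(s,a)$ be the set of laws of $\mu(s,a)+S(s,a)\zeta$ over all shapes. Shapes form a compact set in the Wasserstein distance $W_1$, so the optimizers below exist and can be selected measurably.

Throughout, $\Lambda=\log H$. The constants $C$, and those implicit in $\asymp$, depend only on $d$ and $K$.

## 4 TMPO: Two-Moment Policy Optimization

We first replace the telescoping lemma by a tool that handles many steps at once (Section 4.1). We then use it to analyze a planner (Section 4.2). The longer proofs are in the appendix.

### 4.1 Accounting for the shape: from one step to a whole horizon

We begin with the elementary justification of MOPO's penalty.

**Lemma 4.1.** *If $T(s,a)\in\mathcal P(s,a)$, then $W_1(\widehat T(s,a),T(s,a))\le\sqrt2\,\sigma(s,a)$.*

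Indeed, independent samples from the two laws have mean squared distance $2\sigma^2$.

To avoid paying this amount at every step, we surround the comparator's state with a probability measure, which we call a *cloud*. Every point of the cloud takes the comparator's action and receives noise of its own shape. The next lemma shows that random reweighting, with weights of conditional mean one, can keep the cloud near the comparator.

**Lemma 4.2 (Cloud lemma).** *Let $H\ge H_0(d,K)$ and $n\le H\Lambda^{-4d-8}$. Suppose that the following hold for $t<n$, relative to a filtration $(\mathcal F_t)$.*

1. *$S_t$ is an $\mathcal F_t$-measurable positive semidefinite matrix. Its largest eigenvalue is at most $K$ times its smallest, and $\sigma_t:=\|S_t\|_F\le1$.*
2. *$Y_t=\sum_{i<t}Z_i$ is a martingale with $|Z_t|\le16K\Lambda\sigma_t$ and $\|\operatorname{Cov}(Z_t\mid\mathcal F_t)-S_t^2\|_F\le\sigma_t^2/H$.*
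3. *$P_t$ is an $\mathcal F_t$-measurable Markov kernel, and $P_t(x,\cdot)$ is the law of $x+S_t(x)\zeta$. The shape of $\zeta$ may depend on $x$, and $\|S_t(x)-S_t\|_F\le|x-Y_t|/\sqrt H$.*

*Then there are a stopping time $\tau\le n$ with $\mathbb P(\tau<n\mid\mathcal F_0)\le1/H$ and adapted probability measures $q_t$ such that*
$$\mathbb E[q_{t+1}\mid\mathcal F_t]=q_tP_t\quad(t<\tau),\qquad \int|x-Y_t|\,q_t(dx)\le C\Lambda^{2d+6}\quad(t\le\tau).$$

Informally, skewness disturbs a mass of order $1/a$ at distance $a$ from the comparator. A cloud with nearly Cauchy tails can absorb this, and every dyadic distance contributes about equally to its first moment.

### 4.2 Planning against the worst shape

Our error estimator has to account for incorrect moments, but not for the difference between two shapes.

**Assumption 4.3.** The function $u$ satisfies $\min_{P\in\mathcal P(s,a)}W_1(T(s,a),P)\le u(s,a)$ for all $(s,a)$.

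For example, if the true next state is $\mu^\circ+S^\circ\zeta$ for some shape, any $u\ge|\mu-\mu^\circ|+\|S-S^\circ\|_F$ qualifies. In particular, exact moments allow $u=0$. As in [1], set $\lambda=\gamma L$ and $\tilde r=r-\lambda u$.

**Assumption 4.4.** The functions $b,S,r,u$ are continuous, and $r,u,g$ are bounded. Moreover:

(i) As functions of the state, $b$ is $\frac1{4H}$-Lipschitz and $S$ is $\frac1{\sqrt{2H}}$-Lipschitz in Frobenius norm.

(ii) As functions of the state, $\tilde r$ is $\frac L{2H}$-Lipschitz and $g$ is $L$-Lipschitz.

(iii) The largest eigenvalue of each $S(s,a)$ is at most $K$ times its smallest.

Parts (i) and (ii) have the scaling of a continuous-time system sampled $H$ times per horizon. They do not limit the size of the drift or the noise. Part (iii) allows $S=0$ and is automatic when $d=1$. No continuity is required of $T$.

**Algorithm 1 (TMPO).** Solve
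$$V(s)=\max\Big\{g(s),\ \max_a\Big[\tilde r(s,a)+\gamma\min_{P\in\mathcal P(s,a)}\mathbb E_{s'\sim P}V(s')\Big]\Big\},\tag{1}$$
omitting $g$ if stopping is not allowed. Return a greedy policy $\hat\pi$.

**Guarantees for TMPO.** Along a trajectory of $\pi$ in $M$, let $u_t=u(s_t,a_t)$ and $\sigma_t=\sigma(s_t,a_t)$, with both set to zero once $\pi$ stops. Define
$$\epsilon_u(\pi)=\mathbb E\sum_{t\ge0}\gamma^tu_t,\qquad \sigma^\star(\pi)=\mathbb E\sum_{k\ge0}\ \max_{kH\le t<(k+1)H}\gamma^t\sigma_t .$$
Unlike in [1], these expectations are under the true dynamics.

**Theorem 4.5.** *Under Assumptions 4.3 and 4.4,*
$$\eta_M(\hat\pi)\ \ge\ \mathbb EV(s_0)\ \ge\ \sup_\pi\Big\{\eta_M(\pi)-2\lambda\epsilon_u(\pi)-CL(\log H)^{6d+14}\,\sigma^\star(\pi)\Big\}.$$
*In particular, if $u=0$ and $\sigma\le\bar\sigma$, then $\hat\pi$ has regret at most $CL\bar\sigma(\log H)^{6d+14}$.*

**Interpretation:** Errors in the moments are charged at every step, as in MOPO. The shape is charged, up to logarithms, once per horizon. We always have $\sigma^\star(\pi)\le\mathbb E\sum_t\gamma^t\sigma_t$. For constant noise and a policy that never stops, the left side is at most $2\sigma$ and the right side is $H\sigma$.

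The bound depends only on the noise that the comparator meets, so unused noisy actions cost nothing. Also, $V$ does not depend on the true shape. Hence, when $u=0$ and $\sigma\le\bar\sigma$, all MDPs consistent with the model have optimal returns within $CL\bar\sigma\Lambda^{6d+14}$ of each other. This includes the Gaussian model itself.

## 5 Hard Instances

We address three questions. (1) Is a loss of order $L\sigma$ necessary? (2) Could a well-tuned MOPO match TMPO? (3) Could slow variation be replaced by a 1-Lipschitz mean? The examples have $L=1$, $S=I$ and $u=0$. Other scales follow by changing units.

**Proposition 5.1.** *There are two one-dimensional MDPs with the same model and rewards, satisfying both assumptions, such that every policy has regret at least $1/6$ in one of them.*

Together with Theorem 4.5, this determines the minimax regret up to logarithms.

**Proposition 5.2.** *There is a one-dimensional MDP satisfying both assumptions with the following property. For every constant per-step penalty $c\in\mathbb R$, every greedy optimal policy of the penalized Gaussian model has regret at least $H/25$.*

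Since $S$ is constant, this covers every penalty computed from the predicted covariance, with any coefficient. The Gaussian model predicts the optimal *return* well, but its optimal *policy* can be poor.

**Proposition 5.3.** *If the condition on $b$ is replaced by "$\mu$ is 1-Lipschitz", there are two MDPs in dimension two with the same model and rewards whose optimal returns differ by at least $\sqrt H/7$.*

## 6 Conclusion

For slowly varying systems, two conditional moments determine a policy whose regret is comparable, up to logarithms, to the cost of one noisy step. A variance penalty bounds the shape error correctly at each step, yet planning with it can lose a full factor of the horizon.

The result concerns the dependence on $H$ in fixed dimension. The power of $\log H$ is large and not optimized, and we do not claim that (1) can be solved efficiently in high dimension. We also do not know whether Assumption 4.4(iii) is necessary when $d\ge2$.

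## References

[1] T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn, T. Ma. MOPO: Model-based offline policy optimization. NeurIPS, 2020.

[2] K. Chua, R. Calandra, R. McAllister, S. Levine. Deep reinforcement learning in a handful of trials using probabilistic dynamics models. NeurIPS, 2018.

[3] M. Janner, J. Fu, M. Zhang, S. Levine. When to trust your model: Model-based policy optimization. NeurIPS, 2019.

[4] C. Lu, P. Ball, J. Parker-Holder, M. Osborne, S. Roberts. Revisiting design choices in offline model-based reinforcement learning. ICLR, 2022.

[5] M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.

[6] H. Kushner, P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2001.

[7] A. Braverman, I. Gurvich, J. Huang. On the Taylor expansion of value functions. *Oper. Res.*, 2020.

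[8] A. Zhang, I. Gurvich. A low-rank approximation for MDPs via moment coupling. arXiv:2009.08966.

[9] N. Krylov. On Shige Peng's central limit theorem. arXiv:1806.11238.

[10] E. Jakobsen, A. Picarelli, C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193.

[11] Y. Song. A Berry–Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem. arXiv:2610.15419.

[12] X. Fang, Y. Koike, Z.-Y. Su. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.

[13] G. Barles, E. Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton–Jacobi–Bellman equations. *Math. Comp.*, 2007.

[14] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.

[15] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.

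[16] E. Delage, Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Oper. Res.*, 2010.

[17] L. Rogers, J. Pitman. Markov functions. *Ann. Probab.*, 1981.

[18] H. Wendland. Local polynomial reproduction and moving least squares approximation. *IMA J. Numer. Anal.*, 2001.

# Appendix

## A Proof of Lemma 4.2

We take $H$ large throughout and write $\langle q,f\rangle=\int f\,dq$. Set
$$\beta=1/\Lambda,\qquad p=1+\beta,\qquad \varepsilon=\Lambda^{-2},\qquad w=\Lambda^{2d+5},$$
$$R_t(x)=(w^2+|x-Y_t|^2)^{1/2},\qquad \ell_t(x)=\varepsilon R_t(x)\ge1.$$
Let $\kappa_t$ be the probability density proportional to $R_t^{-d-p}$. Since $w^\beta\asymp\varepsilon^\beta\asymp1$,
$$\kappa_t\asymp wR_t^{-d-p}\asymp w\varepsilon^{d+1}\ell_t^{-d-p}.\tag{2}$$

### A.1 Construction

Fix a smooth $\chi\ge0$ supported in the unit ball and equal to one on the ball of radius $1/2$. Let $v(x)$ be the vector of monomials of degree at most $d+2$. Let $\Psi$ be the finite set of entries of $\chi vv^\top$, which contains $\chi$. Write $\psi_{y,\ell}(x)=\ell^{-d}\psi((x-y)/\ell)$.

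Start with $q_0=\kappa_0$. Let $\tau$ be the first time, capped at $n$, at which the following invariant fails:
$$|\langle q_t-\kappa_t,\psi_{y,\ell_t(y)}\rangle|\le\Lambda^{-1/8}\kappa_t(y)\qquad\text{for all }y\in\mathbb R^d,\ \psi\in\Psi.\tag{3}$$

Suppose that $t<\tau$. Then $\langle q_t,\chi_{y,\ell_t(y)}\rangle\le C\kappa_t(y)$. Integrate this over $\{y:R_t(y)\ge a/2\}$ and use that $\ell_t$ is $\varepsilon$-Lipschitz. This gives the first bound below for every $a>0$, and the other two follow by integrating it:
$$q_t(R_t\ge a)\le Cwa^{-p},\qquad \langle q_t,R_t\rangle\le Cw\Lambda,\qquad \langle q_t,R_t^2\mathbf 1_{R_t\le a}\rangle\le Cwa^{2-p}.\tag{4}$$

By (3), the matrix $Q_y=\kappa_t(y)^{-1}\langle q_t,(\chi vv^\top)_{y,\ell_t(y)}\rangle$ is within $C\Lambda^{-1/8}$ of the positive definite matrix $\int\chi vv^\top$. Hence $\|Q_y^{-1}\|\le C$. Define
$$\Pi_t(y,x)=\kappa_t(y)^{-1}v(0)^\top Q_y^{-1}(\chi v)_{y,\ell_t(y)}(x),\qquad \Pi_tf(y)=\int\Pi_t(y,x)f(x)\,q_t(dx).$$
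Then $\Pi_tf=f$ for polynomials of degree at most $d+2$. Moreover,
$$|\Pi_t(y,x)|\le C\kappa_t(y)^{-1}\chi_{y,\ell_t(y)}(x),\qquad |\Pi_tf(y)|\le C\sup_{|x-y|\le\ell_t(y)}|f(x)|.\tag{5}$$

Let $m_t=\kappa_{t+1}-\mathbb E[\kappa_{t+1}\mid\mathcal F_t]$. The bounds $|\nabla\kappa_t|\le C\kappa_t/R_t$ and $|Z_t|\le C\Lambda\sigma_t\le w/2$ give
$$|m_t|\le C\Lambda\sigma_t\kappa_t/R_t\le C\Lambda\sigma_t\,w\varepsilon^{d+2}\ell_t^{-d-p-1}.\tag{6}$$
We reweight the cloud and then move it:
$$\omega_t(x)=\int m_t(y)\Pi_t(y,x)\,dy,\qquad q_t'=(1+\omega_t)q_t,\qquad q_{t+1}=q_t'P_t.$$
By (5) and (6), $|\omega_t|\le C\Lambda/w\le1$. Also $\langle q_t,\omega_t\rangle=\int m_t=0$ and $\mathbb E[\omega_t\mid\mathcal F_t]=0$. Thus $q_{t+1}$ is a probability measure with the required conditional mean.

The first-moment bound follows from (4). It also holds at time $\tau$, because $q_t'\le2q_t$ and $P_tR_{t+1}\le CR_t$. It remains to show that (3) rarely fails.

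### A.2 Decomposing the error

Let $\mathcal K$ be the convex cone of positive semidefinite matrices whose largest eigenvalue is at most $K^2$ times the smallest. Let $G_A$ denote convolution with $\mathcal N(0,A)$. For $A\in\mathcal K$ and $\rho^2=\ell^2+\operatorname{tr}A$,
$$|D^jG_A\psi_{y,\ell}(x)|\le C\rho^{-d-j}e^{-|x-y|/\rho},\qquad 0\le j\le d+3.\tag{7}$$
To see this, differentiate $\psi$ if $\operatorname{tr}A\le\ell^2$. Otherwise differentiate the Gaussian density, whose covariance then has all eigenvalues of order $\rho^2$.

Fix $t\le\tau$, $y$ and $\psi$, and put $\ell=\ell_t(y)$. For $i\le t$ define
$$A_i=\sum_{j<i}S_j^2,\qquad f_i=G_{A_t-A_i}\psi_{y,\ell},\qquad \rho_i^2=\ell^2+\sum_{i\le j<t}\sigma_j^2.$$
Then $\rho_i\asymp\rho_{i+1}$. Comparison with integrals, using $H^\beta=e$, gives
$$\sum_{i<t}\sigma_i^2\rho_i^{2\beta-2}\le e\Lambda,\qquad \sum_{i<t}\sigma_i^2\rho_i^{-2(d+p+1)}\le\ell^{-2(d+p)}.\tag{8}$$

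Write $G_i=G_{S_i^2}$, so that $f_i=G_if_{i+1}$. Telescoping $\langle q_i-\kappa_i,f_i\rangle$ gives the pathwise identity
$$\langle q_t-\kappa_t,\psi_{y,\ell}\rangle=\sum_{i<t}\big(I_i+J_i+\xi_i(f_i)\big),\tag{9}$$
where
$$\begin{aligned}
I_i&=\langle q_i',(P_i-G_i)f_{i+1}\rangle,\\
J_i&=\langle\kappa_i+m_i,f_i\rangle-\langle\kappa_{i+1},f_{i+1}\rangle,\\
\xi_i(f)&=\langle m_i,\Pi_if-f\rangle.
\end{aligned}$$

We use Azuma's inequality in the following form. If martingale differences $D_i$ have predictable bounds $|D_i|\le B_i$, then for each fixed $z>0$,
$$\mathbb P\Big(\exists t:\ \Big|\sum_{i<t}D_i\Big|\ge\Lambda^{3/4}z,\ \ \sum_{i<t}B_i^2\le z^2\Big)\le2e^{-\Lambda^{3/2}/2}.\tag{10}$$
All probabilities are conditional on $\mathcal F_0$. We will exclude at most $H^C$ events of this form, whose total probability is below $1/H$.

First apply (10) to each coordinate of $Y$, each starting time, and each integer bound up to $H+1$ on the accumulated variance. Outside the excluded events,
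$$|Y_t-Y_i|\le\Lambda^2\Big(1+\sum_{i\le j<t}\sigma_j^2\Big)^{1/2}\le\Lambda^2\rho_i.\tag{11}$$

### A.3 The errors from moving

Write $f=f_{i+1}$ and $\rho=\rho_i$. Let $N_if(x)$ be the average of $f(x+z)$ over the conditional law of $Z_i$, with $f$ held fixed. Then
$$J_i=\langle\kappa_i,(G_i-N_i)f\rangle+\langle m_i,G_if-f\rangle.$$
For the first term, expand $f$ to second order and use hypothesis 2. For the second, note that $|\langle m_i,\phi\rangle|\le C\Lambda\sigma_i\operatorname{Lip}(\phi)$ and $\operatorname{Lip}(G_if-f)\le C\sigma_i^2\|D^3f\|_\infty$. Hence
$$|J_i|\le C\Lambda\sigma_i^3\rho^{-d-3}+C\sigma_i^2H^{-1}\rho^{-d-2}.\tag{12}$$

To bound $I_i$, fix $x$. Put $R=R_i(x)$ and $E=S_i(x)-S_i$, so that $\|E\|_F\le R/\sqrt H$. We have
$$|f(x+S_i\zeta+E\zeta)-f(x+S_i\zeta)-\nabla f(x)\cdot E\zeta|\le\|D^2f\|_\infty(|S_i\zeta|+|E\zeta|)\,|E\zeta|.$$
Take expectations, then replace $\zeta$ by a Gaussian using Taylor's formula. Whatever the shape at $x$,
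$$|(P_i-G_i)f(x)|\le C\sigma_i^3\rho^{-d-3}+C\rho^{-d-2}\Big(\frac{\sigma_iR}{\sqrt H}+\frac{R^2}H\Big).\tag{13}$$

We use (13) when $R\le\Gamma\rho$, where $\Gamma=\Lambda^{d+2}$. Otherwise, (11) gives $R\le|x-y|+2\Lambda^2\rho$, so $|x-y|\ge R/2$. In that case, for every $z$,
$$|f(x+z)-f(x)-\nabla f(x)\cdot z|\le C\rho^{-d}|z|^2/R^2.$$
For $|z|\le R/4$ this follows from (7) with $j=2$. For larger $z$ it follows from $\|f\|_\infty\le C\rho^{-d}$ and $|\nabla f(x)|\le C\rho^{-d}/R$. Therefore
$$|(P_i-G_i)f(x)|\le C\rho^{-d}\big(\sigma_i^2/R^2+1/H\big)\qquad(R>\Gamma\rho).\tag{14}$$

Integrating (13) and (14) against $q_i'\le2q_i$ and using (4),
$$|I_i|\le C\sigma_i^3\rho^{-d-3}+Cw\rho^{-d-p}\Big(\frac{\Lambda\sigma_i\rho^{\beta-1}}{\sqrt H}+\frac\Gamma H+\frac{\sigma_i^2}{\Gamma^3\rho^2}\Big).$$
Now sum this bound and (12) over $i$, using $\rho_i\ge\ell\ge1$, (8) and Cauchy–Schwarz:
$$\sum_{i<t}(|I_i|+|J_i|)\le C\ell^{-d-p}\Big[\Lambda^2+w\Big(\Lambda^{3/2}\sqrt{\frac nH}+\frac{\Gamma n}H+\frac\Lambda{\Gamma^3}\Big)\Big]\le C\Lambda^{-1/2}\kappa_t(y).\tag{15}$$
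The last step uses (2) and the choices of $w,\varepsilon,\Gamma$ and $n$.

### A.4 The error from reweighting

Let $f$ be any function of the form in (7), with center $y$ and scale $\rho$. Polynomial reproduction, (5) and (7) give
$$|\Pi_if(z)-f(z)|\le C\rho^{-d}\begin{cases}(\ell_i(z)/\rho)^{d+3}\,e^{-|z-y|/\rho},&\ell_i(z)\le\rho,\\ e^{-|z-y|/\ell_i(z)},&\ell_i(z)>\rho.\end{cases}$$
Multiply by $\ell_i(z)^{-d-p-1}$ and integrate over $z$. The first region contributes at most $C\rho^{-d-p-1}$, since $p\le2$. In the second region, the shell $a<\ell_i\le2a$ contributes at most $C\rho^{-d}a^{-p-1}$. Summing over $a=\rho,2\rho,\ldots$ and using (6), we obtain
$$|\xi_i(f)|\le C\Lambda w\varepsilon^{d+2}\,\sigma_i\rho^{-d-p-1}.\tag{16}$$

If $\ell>H^2$, summing (16) directly gives $\sum_i|\xi_i(f_i)|\le C\kappa_t(y)/H$.

If $\ell\le H^2$, then $|y|\le H^3$. Each $\xi_i$ has conditional mean zero on fixed functions, but $f_i$ depends on the future, so we use a net. Let $\nu=H^{-2d-6}$. Take a grid of mesh $\nu^2$ in the triples $(y',\ell',A)$ with $|y'|\le H^3$, $1\le\ell'\le H^2$, and $A$ symmetric with $\|A\|\le2H$. It has at most $H^C$ points.

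For each grid point and each $\psi\in\Psi$, the variables
$$D_i=\xi_i(G_{A-A_i}\psi_{y',\ell'})\,\mathbf 1\{i<\tau,\ A-A_{i+1}\in\mathcal K\}$$
are martingale differences, because $A_{i+1}$ is $\mathcal F_i$-measurable. By (16) and the integral comparison in (8), they have predictable bounds with
$$\Big(\sum_iB_i^2\Big)^{1/2}\le C\Lambda w\varepsilon^{d+2}(\ell')^{-d-p}.$$
Exclude the corresponding events (10).

Now choose the grid point nearest to $(y,\ell,A_t+\nu I)$. Then $A-A_t\in\mathcal K$, so all indicators with $i<t$ equal one. The grid functions differ from the $f_i$ by at most $C\nu$ in supremum norm, and $|\xi_i(f)|\le C\|f\|_\infty$. Since $\kappa_t(y)\ge H^{-2d-4}$,
$$\Big|\sum_{i<t}\xi_i(f_i)\Big|\le C\Lambda^{7/4}w\varepsilon^{d+2}\ell^{-d-p}+CH\nu\le C\Lambda^{-1/4}\kappa_t(y).\tag{17}$$

Outside the excluded events, (9), (15) and (17) show that (3) holds at every $t\le\tau$, including $\tau$ itself. Thus $\tau=n$. ∎

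## B Proof of Theorem 4.5

**The value is Lipschitz and conservative.** Give two states $s,s'$ the same action and the same $\zeta$. By Assumption 4.4(i), their successors have mean squared distance at most
$$\Big[\Big(1+\frac1{4H}\Big)^2+\frac1{2H}\Big]|s-s'|^2\le\Big(1+\frac1{2H}\Big)^2|s-s'|^2.$$
Since $\frac L{2H}+\gamma(1+\frac1{2H})L\le L$, the right side of (1) preserves bounded $L$-Lipschitz functions. It is a $\gamma$-contraction, so its bounded fixed point $V$ is $L$-Lipschitz.

Assumption 4.3 now gives $\mathbb E_{T(s,a)}V\ge\min_P\mathbb E_PV-Lu(s,a)$. Hence $V(s)\le r(s,a)+\gamma\mathbb E_{T(s,a)}V$ when $\hat\pi$ plays $a$, and $V=g$ when it stops. Iterating proves $\eta_M(\hat\pi)\ge\mathbb EV(s_0)$.

**Decomposing the comparator's trajectory.** Fix $\pi$ with $\sigma^\star=\sigma^\star(\pi)<\infty$, and let $N\le\infty$ be the time at which it stops. Let $\mathcal F_t$ contain the history through the decision at time $t$, including earlier auxiliary variables. Write $S_t=S(s_t,a_t)$.

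By Assumption 4.3, we can couple $s_{t+1}$ with $\mu(s_t,a_t)+S_t\zeta_t$ at conditional expected distance at most $u_t$. Here the conditional law of $\zeta_t$ is a shape. Let $\bar\zeta_t$ be $\zeta_t\mathbf 1\{|\zeta_t|\le8K\Lambda\}$ minus its conditional mean. The exponential moment bound gives $\mathbb E[|\zeta_t-\bar\zeta_t|^2\mid\mathcal F_t]\le CH^{-4}$. With $Z_t=S_t\bar\zeta_t$, we obtain
$$s_{t+1}=s_t+b(s_t,a_t)+Z_t+\delta_t,\qquad \mathbb E[|\delta_t|\mid\mathcal F_t]\le u_t+C\sigma_tH^{-2}.$$
For large $H$, the $Z_t$ satisfy hypothesis 2 of Lemma 4.2.

For $t<N$, define
$$\Delta_t=\tilde r(s_t,a_t)-\lambda|\delta_t|+\gamma V(s_{t+1})-V(s_t).$$
Telescoping, together with $V\ge g$ and $\mathbb E\sum_t\gamma^t\sigma_t\le(H+1)\sigma^\star$, gives
$$\eta_M(\pi)-2\lambda\epsilon_u(\pi)-\mathbb EV(s_0)\le\mathbb E\sum_{t<N}\gamma^t\Delta_t+CL\sigma^\star.\tag{18}$$
Equation (1) and the Lipschitz property also give the crude bound
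$$\mathbb E[\Delta_t\mid\mathcal F_t]\le2L\sigma_t.\tag{19}$$
This proves the theorem for bounded $H$, so assume from now on that $H$ is large.

**One segment.** Divide time into blocks of length $n=\lfloor H\Lambda^{-4d-8}\rfloor$, and divide each block into segments. A segment starting at $t_0$ ends at the first of three times: the end of the block, $N$, and the first $t$ with $\sigma_t>2\sigma_{t_0}$.

Shift time so that a given segment is $[0,\theta)$. We claim that
$$\mathbb E\Big[\sum_{t<\theta}\gamma^t\Delta_t\ \Big|\ \mathcal F_0\Big]\le CL\sigma_0\Lambda^{2d+6}.\tag{20}$$
If $\sigma_0=0$, this follows from (19).

Otherwise put $Y_t=\sum_{i<t}Z_i$ and $c_t=s_t-Y_t$. Let $P_t(x,\cdot)$ be the law of $x+S(c_t+x,a_t)\zeta$, where $\zeta$ has the shape that attains the minimum in (1) at $(c_t+x,a_t)$. From time $\theta$ onward, set all noise to zero. After dividing lengths by $2\sigma_0$, Lemma 4.2 applies. In the original units, its clouds have first moment about $Y_t$ at most $D=C\sigma_0\Lambda^{2d+6}$.

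By (1) and the Lipschitz bounds on $\tilde r$, $b$ and $V$,
$$V(c_t+x)\ge\tilde r(s_t,a_t)+\gamma\int V\big(c_t+b(s_t,a_t)+x'\big)P_t(x,dx')-\frac LH|x-Y_t|.$$
Let $\Phi_t=\int V(c_t+x)\,q_t(dx)$. Integrate the last inequality against $q_t$. Since $q_tP_t=\mathbb E[q_{t+1}\mid\mathcal F_t]$ and $c_{t+1}=c_t+b(s_t,a_t)+\delta_t$, we get, for $t<\tau\wedge\theta$,
$$\Phi_t\ge\tilde r(s_t,a_t)+\mathbb E\big[\gamma\Phi_{t+1}-\lambda|\delta_t|\ \big|\ \mathcal F_t\big]-LD/H.$$
Sum these inequalities with discounting, and use $|\Phi_t-V(s_t)|\le LD$ at the two endpoints. The steps before $\tau\wedge\theta$ contribute at most $3LD$ to (20). By (19), the remaining steps contribute at most $4L\sigma_0n\,\mathbb P(\tau<n\mid\mathcal F_0)\le4L\sigma_0$. This proves (20).

**Summing the segments.** Within a block, the starting noise levels at least double from one segment to the next, and $\gamma^{-n}\le C$. The sum of $\gamma^{t_0}\sigma_{t_0}$ over its segments is therefore at most $C$ times the maximum of $\gamma^t\sigma_t$ over the block. Each interval $[kH,(k+1)H)$ meets at most $C\Lambda^{4d+8}$ blocks. Consequently,
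$$\mathbb E\sum_{t<N}\gamma^t\Delta_t\le CL\Lambda^{6d+14}\sigma^\star.$$
Combining this with (18) proves the main inequality. If $\sigma\le\bar\sigma$, then $\sigma^\star\le\bar\sigma\sum_{k\ge0}e^{-k}\le2\bar\sigma$, which gives the last claim. ∎

## C Proofs for Section 5

Let $\zeta^{(1)}$ be uniform on $\{-1,1\}$. Let $\zeta^{(2)}$ equal $\pm2$ with probability $1/8$ each, and $0$ otherwise. Both laws are shapes. Put $\phi(s)=\operatorname{dist}(s,2\mathbb Z)$, and recall that $\gamma\ge3/4$. The first two examples have one ordinary action, with $\mu(s)=s$, and allow stopping.

**Proof of Proposition 5.1.** Take $s_0=0$, $r=-1/4$ and $g=\phi$. Suppose that a policy continues at time zero with probability $\alpha$.

Under $\zeta^{(1)}$, taking one step and stopping earns $\gamma-1/4\ge1/2$, so the regret is at least $(1-\alpha)/2$. Under $\zeta^{(2)}$, the state stays even and the payoff is always zero, so the regret is at least $\alpha/4$. One of these is at least $1/6$. ∎

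**Proof of Proposition 5.2.** Let the true noise be $\zeta^{(2)}$. Take $g(s)=\phi(s)\mathbf 1\{s\le0\}$, and let $r(s)$ be $-1/4+s/(2H)$ clipped to $[-1/4,1/10]$. Start at $\pm D$ with equal probability, where $D$ is a large even integer that does not depend on $c$.

For a standard Gaussian $X$, the series $\phi(x)=\frac12-\frac4{\pi^2}\sum_{k\ge1\text{ odd}}k^{-2}\cos k\pi x$ gives $\mathbb E\phi(X)\ge\frac12(1-e^{-\pi^2/2})$. Hence $\mathbb Eg(s+X)>0.49$ for every even $s\le-4$.

Suppose that $c\le1/9$. At each such state, the model values continuing at more than $-\frac14-\frac19+\frac34(0.49)>0=g(s)$, so the policy continues. Its true return from $-D$ therefore tends to $-H/4$ as $D\to\infty$, while stopping earns zero.

Suppose instead that $c>1/9$. Every penalized reward is below $-1/90$, and the discounted payoff obtainable from $D$ tends to zero as $D\to\infty$. The policy therefore stops immediately at $D$, while the true return of never stopping tends to $H/10$.

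These estimates are uniform in $c$. Each starting state has probability $1/2$, so for large $D$ the regret is at least $H/25$ in both cases. ∎

**Proof of Proposition 5.3.** Take one action, no stopping, initial state $(0,1/2)$ and
$$\mu(x_1,x_2)=\big(\gamma x_1+H^{-1/2}(\phi(x_2)-\tfrac12),\ 0\big).$$
This map is 1-Lipschitz because $\gamma^2+1/H\le1$. The two noise coordinates are independent. The first has the law of $\zeta^{(1)}$, and the second has the law of $\zeta^{(1)}$ in one MDP and of $\zeta^{(2)}$ in the other. The reward is $x_1/(2H)$ clipped to $[-1,1]$. The clipping is never active, since $|x_1|\le2H$ along every trajectory.

From time one onward, $\phi(x_2)-\frac12$ equals $\frac12$ in the first MDP and $-\frac12$ in the second. The means $e_t$ of the first coordinate thus satisfy $e_0=e_1=0$ and $e_{t+1}=\gamma e_t\pm1/(2\sqrt H)$ for $t\ge1$. The two returns differ by
$$\frac1{2H}\cdot\frac1{\sqrt H}\cdot\frac{\gamma^2}{(1-\gamma)(1-\gamma^2)}=\frac{\gamma^2\sqrt H}{2(1+\gamma)}\ge\frac{\sqrt H}7.\qquad∎$$
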